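\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\usepackage[text={16cm,24cm}]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\E}{\mathbf{E}}
\setlist[enumerate]{label=(\roman*)}

\title[The phase diagram of majority learning on trees]{Learning models on rooted regular trees with majority update policy: the complete phase diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the learning model of Podder and Sarkar on the rooted $m$-ary tree. Each agent uses one of two technologies, $B$ and $R$, which succeed with probabilities $p_B$ and $p_R$. At every step it adopts the technology that scored more successes among its $m$ children, with ties settled by a fair coin. From an i.i.d.\ start, the density of $B$ evolves by iteration of a polynomial $g_m$. For $m\geqslant3$, the limit was known when $p_B=p_R$, where there is a phase transition at a point $p(m)$, and when $m=3$ and $p_B=1$. We determine it for every $m\geqslant3$ and every pair $(p_B,p_R)$. Suppose that $p_R\leqslant p_B$. If $p_B\leqslant p(m)$, then $g_m$ has one fixed point. If $p_B>p(m)$, there is a critical value $\psi_m(p_B)\in(p(m),p_B)$ such that $g_m$ has exactly one, two or three fixed points according as $p_R$ is below, at or above it. We identify all basins of attraction and the speed of convergence. The critical curve $\psi_m$ is analytic, is strictly increasing in $p_B$ and strictly decreasing in $m$, and meets the diagonal in a cusp with exponent $3/2$. As $m\to\infty$, we show that $mp(m)\to\lambda_c\approx1.849$, and that $m\psi_m(p_B)=\log(mp_B)+\log\log(mp_B)+\log\kappa+o(1)$ whenever $mp_B\to\infty$, for explicit constants $\lambda_c$ and $\kappa$.
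\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{An overview of the model}
Let $\mathbb{T}_m$ be the infinite rooted tree in which every vertex has $m$ children, and let $V$ be its vertex set. Podder and Sarkar \cite{PS} introduced a model of social learning in which the agent at $v\in V$ holds, at each time $t\in\mathbb{N}_0$, a technology $C_t(v)\in\{B,R\}$. Agents try out their technologies, and then imitate whichever one worked more often among their children. The basic question is whether the population forgets its initial state, or whether an initial lead, possibly that of the worse technology, can last forever.

For $m=2$, this question is answered in \cite{PS} for all parameter values. For $m\geqslant3$, it is answered there when the technologies are equally good, and also when $m=3$ and one technology never fails. The remaining cases are described in \cite{PS} as intractable without further assumptions. The present paper settles all of them.

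\subsection{The absolute majority policy}\label{subsec:policy}
Fix $p_B,p_R\in[0,1]$. In epoch $t$, given the past, the agents perform independent experiments, and the one at $u$ succeeds with probability $p_{C_t(u)}$. It is convenient to say that $u$ casts the \emph{vote} $+1$ if it succeeds using $B$, the vote $-1$ if it succeeds using $R$, and the vote $0$ if it fails. Put
\[
h(s)=\mathbf{1}_{s>0}+\tfrac12\mathbf{1}_{s=0},\qquad s\in\mathbb{Z}.
\]
If the votes of the children of $v$ add up to $s$, then $C_{t+1}(v)=B$ with probability $h(s)$ and $C_{t+1}(v)=R$ otherwise, independently over $v$.

Except in Corollary~\ref{cor:ergodic}, the variables $C_0(v)$ are i.i.d., each equal to $B$ with probability $\pi_0$. Different vertices have disjoint sets of children, so the variables $C_t(v)$ are i.i.d.\ for each $t$. Their common probability $\pi_t$ of being $B$ satisfies
\begin{equation}\label{eq:recursion}
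\pi_{t+1}=g_m(\pi_t),\qquad g_m(x)=g_m(x;p_B,p_R)=\E h(S_m),
\end{equation}
where $S_n$ is a sum of $n$ independent votes, each equal to $+1$ with probability $p_Bx$, to $-1$ with probability $p_R(1-x)$, and to $0$ otherwise. When $\pi=\lim_t\pi_t$ exists, it is a fixed point of $g_m$, and the law of $C_t$ converges to the product measure of density $\pi$. These facts are Theorem 1.1 of \cite{PS} and its proof. Exchanging the two technologies gives
\begin{equation}\label{eq:swap}
g_m(x;p_B,p_R)=1-g_m(1-x;p_R,p_B),
\end{equation}
so there is no loss in assuming that $p_R\leqslant p_B$.

\subsection{Main results}\label{subsec:main}
The first result describes the graph of $g_m$.

\begin{theorem}\label{thm:shape}
Let $m\geqslant3$ and $0\leqslant p_R\leqslant p_B\leqslant1$, with $p_B>0$. Then $g_m'>0$ on $(0,1)$, and there is a point $x_*\in[0,p_R/(p_B+p_R)]$ such that $g_m''>0$ on $(0,x_*)$ and $g_m''<0$ on $(x_*,1)$. Consequently, for $m\geqslant 3$ and every $(p_B,p_R)\in[0,1]^2$, the function $g_m$ has at most three fixed points in $[0,1]$.
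\end{theorem}

Let $\zeta_1,\zeta_2,\dots$ be independent, each equal to $+1$, $-1$ and $0$ with probabilities $p/2$, $p/2$ and $1-p$, and put
\[
\Lambda_m(p)=\E|\zeta_1+\dots+\zeta_m|.
\]
For $m\geqslant3$, the equation $\Lambda_m(p)=1$ has exactly one solution $p(m)\in(0,1)$, and this is the threshold found in \cite{PS} on the diagonal $p_B=p_R$ (see Lemma~\ref{lem:diagonal}). Our main theorem gives the whole phase diagram.

\begin{theorem}\label{thm:main}
For each $m\geqslant3$ there is a function $\psi_m$ on $(p(m),1]$, with $p(m)<\psi_m(p)<p$, such that the following hold for all $0\leqslant p_R\leqslant p_B\leqslant1$. The limit $\pi=\lim_t\pi_t$ exists for every $\pi_0\in[0,1]$.
\begin{enumerate}
\item\label{main:1} If $p_B\leqslant p(m)$, or if $p_B>p(m)$ and $p_R<\psi_m(p_B)$, then $g_m$ has exactly one fixed point $\beta$ in $[0,1]$, and $\pi=\beta$ for every $\pi_0$.
\item\label{main:2} If $p_B>p(m)$ and $p_R=\psi_m(p_B)$, then $g_m$ has exactly two fixed points $\alpha<\beta$ in $[0,1]$. Here $\pi=\alpha$ for $\pi_0\leqslant\alpha$, and $\pi=\beta$ for $\pi_0>\alpha$.
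\item\label{main:3} If $p_B>p(m)$ and $p_R>\psi_m(p_B)$, then $g_m$ has exactly three fixed points $\alpha_1<\alpha_2<\beta$ in $[0,1]$. Here $\pi=\alpha_1$ for $\pi_0<\alpha_2$, $\pi=\alpha_2$ for $\pi_0=\alpha_2$, and $\pi=\beta$ for $\pi_0>\alpha_2$.
\end{enumerate}
When $p_R<p_B$, we have $\beta>1/2$, with $\beta=1$ if and only if $p_B=1$, and all other fixed points lie in $(0,p_R/(p_B+p_R))$.
\end{theorem}

For $m\geqslant 3$, Theorem 1.4 of \cite{PS} is the case $p_B=p_R$. Theorem 1.6 of \cite{PS} is the case $m=3$, $p_B=1$, where the critical value is $\psi_3(1)=\sqrt3-1$. Since $\psi_m>p(m)$, the fixed point is unique whenever \emph{either} technology has success probability at most $p(m)$. The same curve also decides ergodicity for arbitrary initial laws.

\begin{corollary}\label{cor:ergodic}
Let $m\geqslant3$ and $p_R\leqslant p_B$. In case \ref{main:1} of Theorem~\ref{thm:main}, the law of $C_t$ converges to the product measure of density $\beta$ from every initial law on $\{B,R\}^V$. In cases \ref{main:2} and \ref{main:3}, the process has a continuum of mutually singular invariant laws.
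\end{corollary}

We next describe the critical curve. Write $\Theta_m=-g_m'''(1/2;p(m),p(m))$. This number is positive, by \eqref{eq:third} below.

\begin{theorem}\label{thm:curve}
Let $m\geqslant3$.
\begin{enumerate}
\item The function $\psi_m$ is real analytic on $(p(m),1]$, and $0<\psi_m'(p)<\psi_m(p)/p$.
\item We have $p(m+1)<p(m)$, and $\psi_{m+1}(p)<\psi_m(p)$ for all $p\in(p(m),1]$.
\item As $p\downarrow p(m)$,
\[
p-\psi_m(p)\sim\frac{8p(m)}{3}\left(\frac{2\Lambda_m'(p(m))^3}{\Theta_m}\right)^{1/2}\bigl(p-p(m)\bigr)^{3/2}.
\]
\end{enumerate}
\end{theorem}

Thus the region with three fixed points is bounded by the graph of $\psi_m$ and its mirror image in the diagonal. It grows strictly with $m$, and the transition point of \cite{PS} is its tip.

To state the behaviour for large $m$, let $I_j(z)=\sum_{k\geqslant0}(z/2)^{2k+j}/(k!\,(k+j)!)$ be the modified Bessel functions, and define $\lambda_c>0$ and $\kappa$ by
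\[
\lambda_ce^{-\lambda_c}\bigl(I_0(\lambda_c)+I_1(\lambda_c)\bigr)=1,\qquad \kappa=\min_{s>0}\frac{I_0(2\sqrt s)}{2s}.
\]
Numerically, $\lambda_c\approx1.849$ and $\kappa\approx1.051$. Also let $g_\infty(x;\lambda,\mu)=\E h(N_+-N_-)$, where $N_+$ and $N_-$ are independent Poisson variables with means $\lambda x$ and $\mu(1-x)$.

\begin{theorem}\label{thm:large}
Let $m\to\infty$, and let $p_m\in(p(m),1]$.
\begin{enumerate}
\item We have $mp(m)\to\lambda_c$.
\item If $mp_m\to\lambda\in(\lambda_c,\infty)$, then $m\psi_m(p_m)$ converges to the unique $\mu\in(0,\lambda)$ for which $\min_{0\leqslant x\leqslant1/2}\{g_\infty(x;\lambda,\mu)-x\}=0$.
\item If $mp_m\to\infty$, then
\[
m\psi_m(p_m)=\log(mp_m)+\log\log(mp_m)+\log\kappa+o(1).
\]
\end{enumerate}
\end{theorem}

In particular, a technology that never fails displaces an established rival only if the success probability of the rival is below $(\log m+\log\log m+\log\kappa+o(1))/m$. The persistence of the worse technology, which \cite{PS} found surprising for $m=3$, is therefore typical when $m$ is large. The last result gives the speed of convergence.

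\begin{theorem}\label{thm:rates}
Let $m\geqslant3$ and $p_R\leqslant p_B$.
\begin{enumerate}
\item If $p_B=p_R=p(m)$ and $\pi_0\neq1/2$, then $t(\pi_t-1/2)^2\to3/\Theta_m$.
\item If $p_B>p(m)$, $p_R=\psi_m(p_B)$ and $\pi_0<\alpha$, then $t(\alpha-\pi_t)\to2/g_m''(\alpha)\in(0,\infty)$.
\item In all other cases, $|\pi_t-\pi|$ tends to $0$ at least exponentially fast.
\end{enumerate}
\end{theorem}

\subsection{Motivation and related literature}
Learning by simple rules from the experience of neighbours has been studied by Ellison and Fudenberg \cite{EF93,EF95} and by Bala and Goyal \cite{BG}. Two-technology models on $\mathbb{Z}$ were analysed in \cite{CX} and \cite{BRS}. More recent work \cite{SPR1,SPR2} considers agents who arrive one at a time and learn from a sample of their predecessors. The model on $\mathbb{T}_m$ can also be regarded as a probabilistic tree automaton, and \cite{PS} points to the invariant laws of such automata as a central question. Corollary~\ref{cor:ergodic} says exactly when the invariant law is unique.

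Recursions of majority type occur in several other places. For noisy majority of three, Makur, Mossel and Polyanskiy \cite{MMP} use a symmetric map with one or three fixed points. Mukhopadhyay, Mazumdar and Roy \cite{MMR} study majority dynamics with biased agents. Closest to Theorem~\ref{thm:main} in form is the work of Cruciani, Mimun, Quattropani and Rizzo \cite{CMQR}, who find a critical bias for $k$-majority dynamics on a directed tree. Their map is a binomial tail composed with a linear function, so that its inflection point is explicit. In our model the number of nonzero votes is random, and for $p_B\neq p_R$ its law depends on $x$. Majority dynamics on undirected trees, where independence is lost, is treated in \cite{KM}.

The closest earlier work is \cite{PS}. We follow its plan of counting fixed points through convexity, and of locating the diagonal threshold through $g_m'(1/2)$. Its convexity proof pairs terms by means of the symmetry $g_m(1-x)=1-g_m(x)$, which fails off the diagonal. We replace that symmetry by a likelihood ratio ordering of the sum of the votes. The two tools behind this ordering are classical: convolution with a log-concave law preserves the likelihood ratio order \cite{SS}, and totally positive kernels can be composed \cite{Karlin}. We include the short proofs. The first-derivative formulas below are of Russo type, as in \cite{PS}, and the monotonicity in $m$ is a form of Condorcet's jury theorem. The coupling used for Corollary~\ref{cor:ergodic} is the usual one for attractive systems \cite{Liggett}.

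\subsection{Organization of this paper}
Theorem~\ref{thm:shape} is proved in \S\ref{sec:shape}. Theorem~\ref{thm:main} and Corollary~\ref{cor:ergodic} are proved in \S\ref{sec:main}. Theorem~\ref{thm:curve} is proved in \S\ref{sec:curve}, which ends with computations for $m=3$ and $m=4$. The proofs of Theorems~\ref{thm:large} and~\ref{thm:rates} are in \S\ref{sec:large} and \S\ref{sec:rates}.

\section{Proof of Theorem~\ref{thm:shape}}\label{sec:shape}
From now on we write $p=p_B$ and $q=p_R$, and
\[
a=px,\qquad b=q(1-x),\qquad c=1-a-b,\qquad P_n(j)=\Prob[S_n=j].
\]
We write $P_n^x(j)$ when the value of $x$ has to be shown. Primes on $g_m$ denote derivatives in $x$. For $p>0$, let $x_0=q/(p+q)$, which is the point at which $a=b$. Since $c=x(1-p)+(1-x)(1-q)$,
\begin{equation}\label{eq:positive}
P_n(0)\geqslant c^n>0\qquad\text{whenever } q<1\text{ and }x<1.
\end{equation}

\subsection{Identities for $g_m$}
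\begin{lemma}\label{lem:identities}
For $n,j\geqslant0$ we have $a^jP_n(-j)=b^jP_n(j)$. For $m\geqslant2$,
\begin{align}
\partial_pg_m&=\frac{mx}{2}\{P_{m-1}(0)+P_{m-1}(-1)\},\qquad
\partial_qg_m=-\frac{m(1-x)}{2}\{P_{m-1}(0)+P_{m-1}(1)\},\label{eq:partials}\\
g_m'&=\frac m2\{pP_{m-1}(-1)+(p+q)P_{m-1}(0)+qP_{m-1}(1)\},\label{eq:first}\\
g_m''&=\binom m2\bigl\{p^2P_{m-2}(-2)+2pqP_{m-2}(-1)+(q^2-p^2)P_{m-2}(0)\nonumber\\
&\hspace{5cm}-2pqP_{m-2}(1)-q^2P_{m-2}(2)\bigr\},\label{eq:second}\\
g_m&=\frac12+\frac{a-b}{2}\sum_{n=0}^{m-1}P_n(0).\label{eq:sum}
\end{align}
\end{lemma}

\begin{proof}
The first identity follows by reversing the signs of all the votes. For the others, let $(\tau f)(s)=f(s+1)$ and $\mathcal{L}=1+a(\tau-1)+b(\tau^{-1}-1)$. Then $\E f(S_n)=(\mathcal{L}^nf)(0)$, and all these operators commute. We have
\[
2(\tau-1)h=\mathbf{1}_{\{-1,0\}},\qquad 2(\tau^{-1}-1)h=-\mathbf{1}_{\{0,1\}}.
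\]
Differentiating $g_m=(\mathcal{L}^mh)(0)$ in $p$ and in $q$ gives \eqref{eq:partials}.

The derivative of $\mathcal{L}$ in $x$ is $D=p\tau-(p-q)-q\tau^{-1}$, which does not depend on $x$. Hence $g_m'=m\E(Dh)(S_{m-1})$ and $g_m''=m(m-1)\E(D^2h)(S_{m-2})$. The function $2Dh$ takes the values $p$, $p+q$, $q$ at $-1,0,1$, and vanishes elsewhere. It follows that $2D^2h$ takes the values
\[
p^2,\quad 2pq,\quad q^2-p^2,\quad -2pq,\quad -q^2
\]
at $-2,-1,0,1,2$, and vanishes elsewhere. This proves \eqref{eq:first} and \eqref{eq:second}. Finally,
\[
\E h(S_{n+1})-\E h(S_n)=\frac a2\{P_n(-1)+P_n(0)\}-\frac b2\{P_n(0)+P_n(1)\}=\frac{a-b}{2}P_n(0),
\]
because $aP_n(-1)=bP_n(1)$. Summing over $n$ gives \eqref{eq:sum}.
\end{proof}

\subsection{A likelihood ratio inequality}
\begin{lemma}\label{lem:mlr}
For all $p,q\in[0,1]$, $n\geqslant1$, $0\leqslant x<y\leqslant1$ and integers $i<j$,
\[
P_n^x(j)P_n^y(i)\leqslant P_n^x(i)P_n^y(j).
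\]
\end{lemma}

\begin{proof}
By continuity we may take $p,q\in(0,1)$. For $0\leqslant k\leqslant n$, let $K_k$ be the mass function of the difference of independent Binomial$(k,p)$ and Binomial$(n-k,q)$ variables. Then $K_k(j)>0$ exactly when $k-n\leqslant j\leqslant k$. Conditioning on the number of voters that use $B$ gives
\[
P_n^x(j)=\sum_{k=0}^nw_k(x)K_k(j),\qquad w_k(x)=\binom nkx^k(1-x)^{n-k}.
\]
We claim that
\begin{equation}\label{eq:tp2}
K_k(j)K_l(i)\leqslant K_k(i)K_l(j)\qquad\text{for }k<l\text{ and }i<j.
\end{equation}

Suppose first that $l=k+1$. Let $\rho$ be the mass function of the difference of independent Binomial$(k,p)$ and Binomial$(n-k-1,q)$ variables. This difference is a translate of a sum of independent Bernoulli variables, so $\rho$ is log-concave and is supported on an interval. Moreover,
\[
K_k(j)=(1-q)\rho(j)+q\rho(j+1),\qquad K_{k+1}(j)=(1-p)\rho(j)+p\rho(j-1).
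\]
Therefore $K_k(i)K_{k+1}(j)-K_k(j)K_{k+1}(i)$ is a convex combination of the four numbers
\[
\rho(i+s)\rho(j-r)-\rho(j+s)\rho(i-r),\qquad r,s\in\{0,1\}.
\]
The points $i+s$ and $j-r$ lie in $[i-r,j+s]$, and they have the same sum as its endpoints. By log-concavity, each of the four numbers is nonnegative.

For general $k<l$, we may assume that the left side of \eqref{eq:tp2} is positive. Then $l-n\leqslant i<j\leqslant k$, so that $K_r(i)$ and $K_r(j)$ are positive for all $r\in[k,l]$. By the previous case, $K_r(j)/K_r(i)$ is nondecreasing on this range, and \eqref{eq:tp2} follows.

The Cauchy--Binet formula now gives
\[
P_n^x(i)P_n^y(j)-P_n^x(j)P_n^y(i)=\sum_{k<l}\{w_k(x)w_l(y)-w_l(x)w_k(y)\}\{K_k(i)K_l(j)-K_k(j)K_l(i)\}.
\]
The first factor in each term is nonnegative because $x<y$, and the second is nonnegative by \eqref{eq:tp2}.
\end{proof}

\subsection{The sign of $g_m''$}
Let $x\in(0,1)$ and $n=m-2\geqslant1$. If $q<1$, then $g_m'(x)>0$ by \eqref{eq:positive} and \eqref{eq:first}. If $p=q=1$, then one of $P_{m-1}(0)$ and $P_{m-1}(1)$ is positive, according to the parity of $m$, and again $g_m'(x)>0$. For the second derivative we distinguish three cases.

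\textbf{Case 1: $q=p>0$.} Put $r=b/a=(1-x)/x$. By Lemma~\ref{lem:identities},
\begin{equation}\label{eq:second-diag}
g_m''(x)=\binom m2p^2\{2(r-1)P_n(1)+(r^2-1)P_n(2)\}.
\end{equation}
Since $a,b>0$ and $n\geqslant1$, one of $P_n(1)$ and $P_n(2)$ is positive. So $g_m''(x)$ has the sign of $1/2-x$, and $x_*=1/2$. For later use, we differentiate \eqref{eq:second-diag} at $x=1/2$, where $r=1$ and $dr/dx=-4$, to get
\begin{equation}\label{eq:third}
g_m'''(1/2)=-4m(m-1)p^2\{P_n^{1/2}(1)+P_n^{1/2}(2)\}<0.
\end{equation}

\textbf{Case 2: $q=0<p$.} Here $g_m(x)=1-\frac12(1-px)^m$, and $x_*=0$.

\textbf{Case 3: $0<q<p$.} By \eqref{eq:positive}, the ratios $Q_j(x)=P_n^x(j)/P_n^x(0)$ are defined on $[0,1)$. By \eqref{eq:second}, $g_m''$ has the sign of
\[
W=p^2Q_{-2}+2pqQ_{-1}+(q^2-p^2)-2pqQ_1-q^2Q_2.
\]
Lemma~\ref{lem:mlr} shows that $Q_{-1}$ and $Q_{-2}$ are nonincreasing, and that $Q_1$ and $Q_2$ are nondecreasing. The rational function $Q_1$ vanishes at $0$ and is positive on $(0,1)$. It is therefore not constant on any interval, and so it is strictly increasing. Hence $W$ is strictly decreasing.

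At $x_0$ the law of $S_n$ is symmetric, so
\[
W(x_0)=(p^2-q^2)(Q_2(x_0)-1).
\]
Given that exactly $N$ votes are nonzero, $S_n$ is the position of a simple symmetric random walk after $N$ steps. Such a walk is at least as likely to be at $0$ as at $2$, and strictly more likely when $N=0$. As $N=0$ has probability $c^n>0$, we get $Q_2(x_0)<1$, and so $W(x_0)<0$. Thus $W$ is positive on $(0,x_*)$ and negative on $(x_*,1)$ for some $x_*\in[0,x_0)$.

In all three cases, $g_m'-1$ has at most two zeros in $(0,1)$, so Rolle's theorem allows at most three fixed points. If $p=q=0$, then $g_m\equiv1/2$. The case $q>p$ follows from \eqref{eq:swap}. This proves Theorem~\ref{thm:shape}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
Fix $m\geqslant3$, and put
\[
F(x)=F(x;p,q)=g_m(x;p,q)-x,\qquad M(p,q)=\min_{0\leqslant x\leqslant1/2}F(x;p,q).
\]
The proof has three steps.
\begin{enumerate}
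\item In Lemma~\ref{lem:diagonal} we treat the diagonal, and find the sign of $M(p,p)$.
\item In Lemma~\ref{lem:offdiag} we show that, for $q<p$, the sign of $M(p,q)$ determines the number of fixed points.
\item We show that $M(p,q)$ is strictly decreasing in $q$, and define $\psi_m(p)$ as its zero.
\end{enumerate}

The first step recovers the diagonal theorem of \cite{PS}, together with formulas that we need later.

\begin{lemma}\label{lem:diagonal}
For $q=p$,
\begin{equation}\label{eq:Lambda}
g_m'(1/2)=mp\{P_{m-1}^{1/2}(0)+P_{m-1}^{1/2}(1)\}=p\sum_{n=0}^{m-1}P_n^{1/2}(0)=\Lambda_m(p).
\end{equation}
We have $\Lambda_m'>0$ on $[0,1)$, and $\Lambda_m=1$ at exactly one point $p(m)\in(0,1)$. If $p\leqslant p(m)$, then $F>0$ on $[0,1/2)$ and $M(p,p)=0$. If $p>p(m)$, then $M(p,p)<0$, and $F$ has exactly one zero $\alpha_1$ in $[0,1/2)$. In that case $F'(\alpha_1)<0$, $F>0$ on $[0,\alpha_1)$ and $F<0$ on $(\alpha_1,1/2)$. In both cases $F(1-x)=-F(x)$.
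\end{lemma}

\begin{proof}
The first two equalities in \eqref{eq:Lambda} follow from \eqref{eq:first} and \eqref{eq:sum}. At $x=1/2$ the votes have the law of the $\zeta_i$, and $\E|S_{n+1}|-\E|S_n|=pP_n(0)$. This gives the third equality.

Let $e_N$ be the mean distance from the origin of a simple symmetric random walk after $N$ steps. This sequence is nondecreasing, with $e_0=0$, $e_1=1$ and $e_3=3/2$. Since $\Lambda_m(p)=\sum_N\binom mNp^N(1-p)^{m-N}e_N$, we have
\[
\Lambda_m'(p)=m\sum_{N=0}^{m-1}\binom{m-1}{N}p^N(1-p)^{m-1-N}(e_{N+1}-e_N)\geqslant m(1-p)^{m-1}.
\]
Also $\Lambda_m(0)=0$ and $\Lambda_m(1)=e_m\geqslant3/2$. So $p(m)$ exists and is unique.

The identity $F(1-x)=-F(x)$ is \eqref{eq:swap}. For $p=0$ we have $F(x)=1/2-x$. For $p>0$, the function $F$ is strictly convex on $[0,1/2]$, with $F(0)\geqslant0$, $F(1/2)=0$ and $F'(1/2)=\Lambda_m(p)-1$. If $F'(1/2)\leqslant0$, then $F$ is strictly decreasing on this interval. If $F'(1/2)>0$, then $F$ is negative just to the left of $1/2$, and strict convexity gives the remaining assertions.
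\end{proof}

\begin{lemma}\label{lem:offdiag}
Let $0\leqslant q<p\leqslant1$, and write $M=M(p,q)$.
\begin{enumerate}
\item\label{off:1} The function $F$ has exactly one zero $\beta$ in $[x_0,1]$. It is positive on $[x_0,\beta)$ and negative on $(\beta,1]$. Moreover $\beta>1/2$ and $F'(\beta)<0$, and $\beta=1$ if and only if $p=1$.
\item\label{off:2} If $M>0$, then $F>0$ on $[0,x_0]$.
\item\label{off:3} If $M\leqslant0$, there is $z\in(0,x_0)$ with $F(z)=M$, $F'(z)=0$, $F''(z)>0$, and $F'<0$ on $(0,z)$. If $M=0$, then $F>0$ on $[0,x_0]\setminus\{z\}$. If $M<0$, then $F$ has exactly two zeros $\alpha_1<\alpha_2$ in $[0,x_0]$. They satisfy $\alpha_1>0$ and $F'(\alpha_1)<0<F'(\alpha_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $x_0<1/2$. By \eqref{eq:sum}, $g_m(x)-1/2$ has the sign of $x-x_0$. Hence
\[
F(0)=\tfrac12(1-q)^m>0,\qquad F(x_0)=\tfrac12-x_0>0,\qquad F(1)=-\tfrac12(1-p)^m\leqslant0.
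\]
By Theorem~\ref{thm:shape}, $F$ is strictly concave on $[x_0,1]$. This gives \ref{off:1}, where the bound on $\beta$ comes from $\beta=g_m(\beta)>1/2$. Part \ref{off:2} is immediate from the definition of $M$.

Suppose that $M\leqslant0$. Since $F(0)>0$ and $F>0$ on $[x_0,1/2]$, the minimum is attained at some $z\in(0,x_0)$, and $F'(z)=0$. If $z\geqslant x_*$, then $F'<0$ on $(z,1)$, contrary to minimality. Therefore $z<x_*$, which gives $F''(z)>0$ and $F'<0$ on $(0,z)$.

The derivative $F'$ is strictly increasing up to $x_*$ and strictly decreasing afterwards. So there is $z'\in(z,x_0]$ such that $F'>0$ on $(z,z')$ and $F'<0$ on $(z',x_0)$, the latter interval possibly being empty. Thus $F$ decreases strictly from $F(0)>0$ to $M$ on $[0,z]$. It increases strictly on $[z,z']$, and it is at least $F(x_0)>0$ on $[z',x_0]$. The rest of \ref{off:3} follows.
\end{proof}

\subsection{The critical curve and the basins of attraction}\label{subsec:construction}
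By \eqref{eq:positive} and \eqref{eq:partials},
\begin{equation}\label{eq:monotone}
\partial_qF<0\ \text{ for }x\in[0,1),\qquad \partial_pF>0\ \text{ for }x\in(0,1),\qquad\text{provided that }q<1.
\end{equation}
Hence, for $p>0$, the function $M(p,\cdot)$ is continuous and strictly decreasing on $[0,p]$. When $q=0$ we have $x_0=0$, so Lemma~\ref{lem:offdiag}\ref{off:3} shows that $M(p,0)>0$.

If $p\leqslant p(m)$, then $M(p,p)=0$, and so $M(p,q)>0$ for all $q<p$. If $p>p(m)$, then $M(p,p)<0$. In this case $M(p,\cdot)$ has a unique zero $\psi_m(p)\in(0,p)$, and
\begin{equation}\label{eq:sign}
M(p,q)\text{ has the sign of }\psi_m(p)-q\qquad\text{for }q\in[0,p].
\end{equation}
Lemmas~\ref{lem:diagonal} and~\ref{lem:offdiag} now give the number and the location of the fixed points in every case of Theorem~\ref{thm:main}, with $\alpha=z$ in case \ref{main:2}.

To see that $\psi_m(p)>p(m)$, take $q=\psi_m(p)$. By \eqref{eq:monotone}, $F(\alpha;q,q)<F(\alpha;p,q)=0$. So $M(q,q)<0$, and Lemma~\ref{lem:diagonal} gives $q>p(m)$.

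Finally, $g_m$ is continuous and nondecreasing, so $(\pi_t)$ is monotone and cannot cross a fixed point. If $F(\pi_0)>0$, it converges to the nearest fixed point above $\pi_0$. If $F(\pi_0)<0$, it converges to the nearest fixed point below $\pi_0$. The two lemmas give the sign of $F$ everywhere on $[0,1]$, and the stated limits follow. This proves Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:ergodic}}
Order the technologies by $R<B$. Run the processes from all initial states with the same tie-breaking coins and the same independent uniform variables $U_t(u)$, where $u$ succeeds in epoch $t$ if $U_t(u)\leqslant p_{C_t(u)}$. A user of $R$ votes at most $0$ and a user of $B$ votes at least $0$, so this coupling preserves the order. Every process therefore lies between the two started from all $R$ and from all $B$. These two differ at a given vertex at time $t$ with probability $g_m^{\circ t}(1)-g_m^{\circ t}(0)$, where $g_m^{\circ t}$ is the $t$-th iterate. In case \ref{main:1} both terms tend to $\beta$, and the first assertion follows.

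In the other two cases, let $\gamma<\beta$ be two fixed points. One step of the dynamics sends the product measure with marginals $\theta(v)$ to the product measure with marginals $G(\theta(v_1),\dots,\theta(v_m))$. Here $v_1,\dots,v_m$ are the children of $v$, and $G$ is a symmetric polynomial with $G(x,\dots,x)=g_m(x)$.

Fix a ray $u_0,u_1,\dots$ from the root and a sequence $\omega\in\{\gamma,\beta\}^{\mathbb{N}_0}$. For $v$ off the ray, set $\theta(v)=\omega_n$, where $u_n$ is the last ancestor of $v$ on the ray. On the ray, choose values in $[0,1]$ with
\[
\theta(u_n)=G(\theta(u_{n+1}),\omega_n,\dots,\omega_n)\qquad\text{for all }n.
\]
Any finite number of these equations can be solved backwards, so a full solution exists by compactness. The product measure with marginals $\theta$ is then invariant. By the strong law of large numbers, applied in the subtrees hanging off the ray, different sequences $\omega$ give mutually singular measures. \qed

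\section{Proof of Theorem~\ref{thm:curve}}\label{sec:curve}
\subsection{Analyticity and monotonicity}
Let $p>p(m)$ and $q=\psi_m(p)$. The point $(\alpha,q)$ solves the polynomial system $F=F'=0$. The Jacobian determinant of this system in $(x,q)$ is $-F''\,\partial_qF$ at that point. It is nonzero by Lemma~\ref{lem:offdiag} and \eqref{eq:monotone}. The implicit function theorem gives an analytic solution $(x(\tilde p),q(\tilde p))$ for $\tilde p$ near $p$, with $0<x(\tilde p)<1/2$ and $0<q(\tilde p)<\tilde p$. By Lemma~\ref{lem:offdiag}, $F$ has a multiple zero in $[0,1]$ only when $M=0$. So $q(\tilde p)=\psi_m(\tilde p)$ for all $\tilde p\leqslant1$ near $p$, and $\psi_m$ is analytic.

Differentiating the equation $F=0$ along this solution gives $\psi_m'=-\partial_pF/\partial_qF$. By \eqref{eq:partials}, evaluated at $x=\alpha$,
\[
\frac{p\,\psi_m'(p)}{\psi_m(p)}=\frac{aP_{m-1}(0)+aP_{m-1}(-1)}{bP_{m-1}(0)+bP_{m-1}(1)}.
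\]
We have $aP_{m-1}(-1)=bP_{m-1}(1)$ and $P_{m-1}(0)>0$. Also $0<a<b$, because $0<\alpha<x_0$. The ratio therefore lies in $(0,1)$, which proves (i).

By \eqref{eq:Lambda}, $\Lambda_{m+1}>\Lambda_m$ on $(0,1)$, so $p(m+1)<p(m)$. At the point $x=\alpha$, $q=\psi_m(p)$, identity \eqref{eq:sum} gives
\[
g_{m+1}(\alpha)-\alpha=g_{m+1}(\alpha)-g_m(\alpha)=\tfrac12(a-b)P_m(0)<0.
\]
Applying \eqref{eq:sign} with $m+1$ in place of $m$, we get $\psi_{m+1}(p)<q$. This proves (ii).

\subsection{The cusp}
Write $p_*=p(m)$ and $\delta=p-\psi_m(p)$, and let $p\downarrow p_*$. Then $\delta\to0$, since $\psi_m(p)>p_*$. For $x\in[0,1/2]$,
\[
F(x;p,\psi_m(p))=F(x;p,p)+\delta H_p(x),\qquad H_p(x)=-\int_0^1\partial_qF(x;p,p-s\delta)\,ds>0.
\]
The left side has minimum $0$ on this interval, so
\begin{equation}\label{eq:delta}
\delta=\max_{0\leqslant x\leqslant1/2}\frac{-F(x;p,p)}{H_p(x)}.
\end{equation}
By Lemma~\ref{lem:diagonal}, the numerator is positive only on $(\alpha_1,1/2)$. Any limit point of $\alpha_1$ as $p\downarrow p_*$ is a zero of $F(\cdot\,;p_*,p_*)$, so $\alpha_1\to1/2$. Hence, by \eqref{eq:partials} and \eqref{eq:Lambda}, uniformly on $[\alpha_1,1/2]$,
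\[
H_p(x)\to-\partial_qF(1/2;p_*,p_*)=\frac{\Lambda_m(p_*)}{4p_*}=\frac1{4p_*}.
\]

It remains to estimate the maximum of the numerator. Put $\varepsilon=\Lambda_m(p)-1$, so that $\varepsilon\sim\Lambda_m'(p_*)(p-p_*)$. The function $u\mapsto-F(1/2-u;p,p)$ is an odd polynomial. Given $\eta\in(0,1)$, there is thus $u_0>0$ such that, for $0\leqslant u\leqslant u_0$ and all $p$ close to $p_*$,
\[
\varepsilon u-(1+\eta)\frac{\Theta_m}{6}u^3\leqslant-F(1/2-u;p,p)\leqslant\varepsilon u-(1-\eta)\frac{\Theta_m}{6}u^3.
\]
For $\theta>0$, the maximum of $\varepsilon u-\theta u^3/6$ over $u\geqslant0$ equals $\frac23\varepsilon(2\varepsilon/\theta)^{1/2}$. It is attained at $u=(2\varepsilon/\theta)^{1/2}$, which tends to $0$. Letting $\eta\downarrow0$, we obtain from \eqref{eq:delta} that
\[
\delta\sim4p_*\cdot\frac23\,\varepsilon\left(\frac{2\varepsilon}{\Theta_m}\right)^{1/2}.
\]
This is (iii), and Theorem~\ref{thm:curve} is proved.

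\subsection{The critical curve for small values of $m$}
Let $m=3$, and put
\[
y=a-b=(p+q)x-q,\qquad d=\frac{p-q}{p+q},\qquad \sigma=\frac{2pq}{p+q}.
\]
Then $a+b=\sigma+dy$. By \eqref{eq:sum}, $2g_3-1=y(1+c+c^2+2ab)$, and hence
\[
2F=d+\left(3-3\sigma+\frac{3\sigma^2}{2}-\frac{2}{p+q}\right)y-3d(1-\sigma)y^2+\frac{3d^2-1}{2}\,y^3.
\]
By Theorem~\ref{thm:main}, this cubic in $y$ has a double root when $q=\psi_3(p)$, and three distinct real roots when $\psi_3(p)<q\leqslant p$. So for every $p>p(3)$, the value $\psi_3(p)$ is the largest zero $q\in(0,p)$ of its discriminant. At $p=1$ and $q=\sqrt3-1$ the double root is $y=-1/\sqrt3$, that is, $x=2/3-1/\sqrt3$, in agreement with \cite{PS}.

For $m=4$ and $p=1$, the substitution $y=x/(1-x)$ gives
\[
(1-x)^{-4}F=\tfrac12(1-q)^4+\{2(1-q)^2(2+q)-1\}\,y+3(1-q^2)\,y^2+y^3.
\]
The minimum of the right side over $y\geqslant0$ is about $1.1\times10^{-4}$ at $q=0.627$, and about $-2.7\times10^{-4}$ at $q=0.628$. Thus $\psi_4(1)\approx0.627$, compared with $\psi_3(1)\approx0.732$.

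\section{Proof of Theorem~\ref{thm:large}}\label{sec:large}
\subsection{The Poisson regime}
The total variation distance between Binomial$(m,a+b)$ and Poisson$(m(a+b))$ is at most $m(a+b)^2$. Split both counts into positive and negative votes by the same thinning. We see that, if $mp\to\lambda$ and $mq\to\mu$, then the law of $S_m$ converges in total variation to that of $N_+-N_-$, uniformly in $x\in[0,1]$. The same is true of $S_{m-1}$. In particular, $g_m\to g_\infty(\cdot\,;\lambda,\mu)$ uniformly.

When $\mu=\lambda$ and $x=1/2$, we have $\Prob[N_+-N_-=\pm j]=e^{-\lambda}I_j(\lambda)$ for $j\geqslant0$. By \eqref{eq:Lambda},
\[
\Lambda_m(\lambda/m)\to\Lambda_\infty(\lambda):=\lambda e^{-\lambda}\bigl(I_0(\lambda)+I_1(\lambda)\bigr).
\]
The identities $I_0'=I_1$ and $(\lambda I_1)'=\lambda I_0$ give $\Lambda_\infty'(\lambda)=e^{-\lambda}I_0(\lambda)$. This is positive, and is asymptotic to $(2\pi\lambda)^{-1/2}$. So $\Lambda_\infty$ increases strictly from $0$ to $\infty$, and $\lambda_c$ is well defined. For large $m$, we have $\Lambda_m(\lambda/m)<1$ if $\lambda<\lambda_c$, and $\Lambda_m(\lambda/m)>1$ if $\lambda>\lambda_c$. Since $\Lambda_m$ is increasing, (i) follows.

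For (ii), fix $\lambda>\lambda_c$, and let $M_\infty(\mu)=\min_{0\leqslant x\leqslant1/2}\{g_\infty(x;\lambda,\mu)-x\}$. Differentiating the Poisson weights gives
\[
\partial_\mu g_\infty=-\tfrac12(1-x)\Prob[N_+-N_-\in\{0,1\}]<0\qquad\text{for }x<1.
\]
So $M_\infty$ is continuous and strictly decreasing. We have $M_\infty(0)>0$, because $g_\infty(x;\lambda,0)=1-e^{-\lambda x}/2$. When $\mu=\lambda$, the same differentiation shows that $g_\infty$ has slope $\Lambda_\infty(\lambda)>1$ at its fixed point $1/2$, so $M_\infty(\lambda)<0$. Hence $M_\infty$ has a unique zero in $(0,\lambda)$. For each $\mu\in(0,\lambda)$, uniform convergence gives $M(p_m,\mu/m)\to M_\infty(\mu)$. Taking $\mu$ on either side of the zero and using \eqref{eq:sign} proves (ii).

\subsection{The regime $mp_m\to\infty$}
Put $p=p_m$ and $\ell=mp$, so that $\ell\to\infty$ and $\ell\leqslant m$. Fix $w\in\mathbb{R}$, and let
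\[
\mu=\log\ell+\log\log\ell+w,\qquad q=\mu/m.
\]
Then $0<q<p$ for large $m$. By \eqref{eq:sign}, it suffices to show that, for large $m$, we have $M(p,q)<0$ if $e^w>\kappa$, and $M(p,q)>0$ if $e^w<\kappa$. We first study $F$ in a small window near $0$.

\begin{lemma}\label{lem:window}
Let $x_s=s/(\ell\mu)$. Uniformly for $s$ in any bounded interval $[0,T]$,
\[
e^\mu F(x_s)\to\varphi(s):=\tfrac12I_0(2\sqrt s)-e^ws.
\]
\end{lemma}

\begin{proof}
All limits in this proof are uniform in $s\in[0,T]$. At $x=x_s$ we have $ma=s/\mu$ and $mb=\mu-s/\ell$. Hence $ma\to0$, $m^2ab\to s$ and $m(a+b)=\mu+o(1)$. Since $\mu=O(\log m)$, it follows that $c\to1$ and $e^\mu c^m\to1$.

Let $(m)_r=m(m-1)\cdots(m-r+1)$. Summing over the numbers $k$ and $l$ of positive and negative votes gives
\[
\frac{g_m(x_s)}{c^m}=\sum_{k\geqslant l\geqslant0}\frac{h(k-l)}{k!\,l!}\,\frac{(m)_{k+l}}{m^{k+l}}\left(\frac{ma}{c}\right)^{k-l}\left(\frac{m^2ab}{c^2}\right)^{l}.
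\]
For large $m$, the terms are bounded by the summable array $(T+1)^l/(k!\,l!)$. Those with $k>l$ tend to $0$, and the term with $k=l$ tends to $s^l/(2(l!)^2)$. Thus $e^\mu g_m(x_s)\to\frac12I_0(2\sqrt s)$. Finally, $e^\mu x_s=e^ws(\log\ell)/\mu\to e^ws$.
\end{proof}

If $e^w>\kappa$, then $\varphi(s)<0$ for some $s>0$. So $F(x_s)<0$ and $x_s<1/2$ for large $m$, and therefore $M(p,q)<0$.

If $e^w<\kappa$, then $\varphi>0$ on $[0,\infty)$. As $\varphi(s)\to\infty$, we can fix $T$ with $\varphi(T)>\varphi(0)$. By Lemma~\ref{lem:window}, for large $m$,
\[
F>0\text{ on }[0,x_T]\qquad\text{and}\qquad F(x_T)>F(0).
\]
Suppose that $M(p,q)\leqslant0$. By Lemma~\ref{lem:offdiag}\ref{off:3}, $F$ is then strictly decreasing on an interval $[0,z]$ with $F(z)\leqslant0$. The first property above forces $z>x_T$, which contradicts the second. Hence $M(p,q)>0$. This proves (iii), and with it Theorem~\ref{thm:large}.

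\section{Proof of Theorem~\ref{thm:rates}}\label{sec:rates}
In (i) and (ii), $g_m$ is strictly increasing by Theorem~\ref{thm:shape}, so $\pi_t$ never equals its limit.

For (i), let $u_t=\pi_t-1/2$, which tends to $0$. The polynomial $g_m(1/2+u)-1/2$ is odd and has slope $1$ at $0$, so
\[
u_{t+1}=u_t-\frac{\Theta_m}{6}u_t^3+O(|u_t|^5).
\]
Hence $u_{t+1}^{-2}-u_t^{-2}\to\Theta_m/3$, and averaging over $t$ gives $tu_t^2\to3/\Theta_m$.

For (ii), let $u_t=\alpha-\pi_t$, which is positive and tends to $0$. By Lemma~\ref{lem:offdiag}, $g_m'(\alpha)=1$ and $g_m''(\alpha)>0$. So
\[
u_{t+1}=u_t-\tfrac12g_m''(\alpha)u_t^2+O(u_t^3).
\]
Hence $u_{t+1}^{-1}-u_t^{-1}\to g_m''(\alpha)/2$, and the claim follows in the same way.

In every other case, either $\pi_0$ is a fixed point, or $\pi$ is one of $\alpha_1$ and $\beta$ and satisfies $0\leqslant g_m'(\pi)<1$, by Lemmas~\ref{lem:diagonal} and~\ref{lem:offdiag}. In the latter situation $g_m$ is a contraction near $\pi$, and (iii) follows.

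\end{document}
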